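# Sparsest affine companion ℓ-ifications of (structured) matrix polynomials, and sparser nonlinear ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized companion $\ell$-ification is an $m\times m$ block template that yields a strong $\ell$-ification of every square complex matrix polynomial of grade $k=m\ell$. We prove that, among templates whose blocks are affine in the coefficients of the polynomial, the smallest number of nonzero blocks is $3m-2-\lfloor (m-1)/(\ell+1)\rfloor$. For odd $m$, this number is attained while preserving any (skew-)Hermitian, alternating or (anti-)palindromic structure. For the symmetric structure and $m=2d+1$, the affine minimum is $7d+1-2\lfloor 2d/(\ell+1)\rfloor$. We then show that, for every $\ell$ and all large $m$, blocks that are nonlinear polynomials in the coefficients improve on the unstructured affine minimum by an amount proportional to $m$. In particular, the bound $2k-1+\lfloor k/2\rfloor$, known for generalized companion pencils under an additional hypothesis, is false over $\mathbb C$ without it. It fails for $k=18$, and $39k/16+O(1)$ nonzero blocks always suffice.

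## 1. Introduction

The eigenstructure of a matrix polynomial
$$P(\lambda)=\sum_{j=0}^k\lambda^jP_j,\qquad P_0,\dots,P_k\in\mathbb C^{n\times n},\tag{1.1}$$
is usually computed from a larger polynomial of smaller grade $\ell$, called a *strong $\ell$-ification*. When $k=m\ell$, this polynomial can be obtained from a fixed $m\times m$ block template that works for every $P(\lambda)$. The Frobenius and Fiedler pencils are templates with $\ell=1$, and templates with $\ell>1$ are constructed in [1, 4]. This paper studies how few nonzero blocks a template can have.

For companion *matrices* of monic scalar polynomials, the question was answered by Ma and Zhan [10]. At least $2k-1$ nonzero entries are needed, even if the entries are arbitrary rational functions of the coefficients. Thus nonlinear entries cannot improve on the Frobenius matrix. The extremal matrices are studied in [6, 8].

For pencils, an entry carries two parameters and less is known. De Terán and Hernando [2, Th. 52] obtained the lower bound
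$$2k-1+\lfloor k/2\rfloor\tag{1.2}$$
under the hypothesis that at least $2(k-1)$ nonzero entries do not involve the coefficients.

For $\ell>1$ and $m=2d+1$, De Terán, Hernando and Pérez [3] constructed structure-preserving block-Kronecker $\ell$-ifications and analyzed their sparsity. Within their family, at least $6d+1=3m-2$ nonzero blocks are needed. This becomes $7d+1$ for the (skew-)symmetric, (skew-)Hermitian and alternating structures [3, §4.1].

These bounds assume either a particular family or a given number of constant blocks. Two questions remain.

**(Q1)** What is the smallest number of nonzero blocks among all templates, structured or not, whose blocks are affine in $P_0,\dots,P_k$?

**(Q2)** Is this number still a lower bound for nonlinear blocks, as happens for companion matrices?

Table 1 summarizes our answer to (Q1). It is exact in the unstructured case and, for odd $m$, for eleven of the twelve structures in [3]. For the skew-symmetric structure we obtain two bounds, which agree when $\ell=1$. The lower bounds assume nothing about the shape of the template. For $1<\ell<2d$, the constructions are sparser than every member of the family in [3]. In the unstructured case, a template that requires no arithmetic at all comes within $\ell^2-1$ blocks of the minimum (Theorem 3.7).

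| Structure | Smallest number of nonzero blocks | Theorem |
|---|---|---|
| none, any $m$ | $\mu:=3m-2-\lfloor (m-1)/(\ell+1)\rfloor$ | 3.4 |
| (skew-)Hermitian, alternating, (anti-)palindromic | $\mu=6d+1-\lfloor 2d/(\ell+1)\rfloor$ | 4.1 |
| symmetric | $\nu:=7d+1-2\lfloor 2d/(\ell+1)\rfloor$ | 4.5 |
| skew-symmetric | between $\mu$ and $\nu$ | 4.5 |

*Table 1. Affine templates over $\mathbb C$. In the structured cases, $m=2d+1$.*

The answer to (Q2) is negative for every $\ell$. For large $m$ we construct templates with polynomial blocks that have $\Omega(m)$ fewer nonzero blocks than $\mu$ (Theorem 5.4). For odd $m$, they can be chosen to preserve any structure in the second row of Table 1 (Theorem 5.5). So the hypothesis behind (1.2) can be dropped for affine pencils, but not in general. The nonlinear constructions use complex roots of unity.

All our templates are block minimal bases matrix polynomials in the sense of [4], symmetrized as in [3, 5]. The lower bounds adapt the substitution method that Pan [11] used to prove the optimality of Horner's rule. Saving operations by nonlinear preprocessing of the coefficients is a classical idea in polynomial evaluation [12], although the cost measure and the construction here are different.

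Section 2 contains the basic notions. Section 3 treats unstructured affine templates, and Section 4 the structured ones. Section 5 presents the nonlinear constructions, and Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $k=m\ell$, and $S_j$ is the space of complex polynomials in $\lambda$ of degree at most $j$. Each matrix polynomial carries a *grade*, which is an upper bound for its degree, and grades add under multiplication. The value at $\infty$ of a polynomial of grade $h$ is its coefficient of $\lambda^h$. Its reversal is $\operatorname{rev}_hQ=\lambda^hQ(1/\lambda)$.

A polynomial $L(\lambda)$ of grade $\ell$ is an *$\ell$-ification* of $P(\lambda)$ if it is unimodularly equivalent to $\operatorname{diag}(I,P(\lambda))$. It is *strong* if, in addition, $\operatorname{rev}_\ell L$ is an $\ell$-ification of $\operatorname{rev}_kP$ [1].

Let $R=\mathbb C\langle P_0,\dots,P_k\rangle$ be the algebra of polynomials in $k+1$ noncommuting variables. We also regard (1.1) as an element of $R[\lambda]$.

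**Definition 2.1.** A *generalized companion $\ell$-ification* is a matrix $L=\sum_{i=0}^\ell\lambda^iL_i\in R[\lambda]^{m\times m}$ that becomes a strong $\ell$-ification of $P(\lambda)$ for every $n$ and every substitution of $n\times n$ matrices for $P_0,\dots,P_k$.

- It is an *affine companion $\ell$-ification* if each entry of each $L_i$ is a linear combination of $1,P_0,\dots,P_k$.
- It is a *companion $\ell$-ification* if each such entry is a scalar multiple of one of $1,P_0,\dots,P_k$.

The *weight* of $L$ is its number of nonzero entries.

The first and last notions are those of [3]. Every companion $\ell$-ification is affine.

**Lemma 2.2.** *For every generalized companion $\ell$-ification $L$ there is a constant $c\neq0$ such that $\det L(\lambda)=c^n\det P(\lambda)$ for every $n\times n$ polynomial $P$ of grade $k$.*

*Proof.* Fix $n$. For regular $P$ we have $\det L=c(P)\det P$ with $c(P)\ne0$. Hence $\det L_0=c(P)\det P_0$ and $\det L_\ell=c(P)\det P_k$. Since $\det P_0$ and $\det P_k$ are coprime, $c(P)$ is a polynomial in the entries of the $P_j$. Its zeros lie in the set $\det P_0=\det P_k=0$, which has codimension two, so it is constant. Taking $P=pI_n$ with $p$ scalar gives the dependence on $n$. $\square$

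### 2.1. Dual minimal bases

A *right dual pair of length $\beta\ge0$* consists of $K\in R[\lambda]^{\beta\times(\beta+1)}$ of grade $\ell$ and a column $V\in R[\lambda]^{\beta+1}$ of grade $\beta\ell$ such that:

- $KV=0$;
- after any substitution of matrices for the $P_j$, both $K(\lambda_0)$ and $V(\lambda_0)$ have full rank for all $\lambda_0\in\mathbb C\cup\{\infty\}$.

After substitution, $K$ and $V^\top$ are dual minimal bases with constant row degrees [7]. Since $\ker K(\lambda_0)$ is the range of $V(\lambda_0)$, we have:
$$\text{if } V_j(\lambda_0)\text{ is invertible, then so is }K(\lambda_0)\text{ with its }j\text{th block column deleted.}\tag{2.1}$$
A *left dual pair* $(U,H)$, with $U$ a row and $UH=0$, is defined in the transposed way. In this notation, [4, Ths. 4.2 and 6.2] give the following result.

**Theorem 2.3.** *Let $(U,H)$ and $(K,V)$ be left and right dual pairs of lengths $\alpha$ and $\beta$, with $\alpha+\beta+1=m$. Let $M$ have grade $\ell$ and satisfy $UMV=P$. Then*
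$$L=\begin{bmatrix}M&H\\K&0\end{bmatrix}\tag{2.2}$$
*is a generalized companion $\ell$-ification. Its right and left minimal indices are those of $P$ increased by $\beta\ell$ and $\alpha\ell$, respectively.*

All our constructions have the form (2.2), so they allow us to recover the complete eigenstructure of $P$.

### 2.2. Structured matrix polynomials

Let $\star\in\{\top,*\}$ act on the coefficients of a matrix polynomial, and let $\varepsilon=\pm1$. Let $\mathbb M$ be one of the three maps $Q(\lambda)\mapsto Q(\lambda)$, $Q(-\lambda)$, $\operatorname{rev}Q(\lambda)$. The identity $P^\star=\varepsilon\,\mathbb M[P]$ defines, respectively, the $\star$-(skew-)symmetric, $\star$-alternating and $\star$-(anti-)palindromic structures.

We reserve the names *symmetric* and *skew-symmetric* for $\star=\top$, and we call the other ten structures *twisted*. A template is *structured* if it has the given structure whenever $P$ does.

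Fix a structure. Let $\sigma$ be the anti-automorphism of $R$ that sends $P_j$ to $\varepsilon P_j$, $\varepsilon(-1)^jP_j$ or $\varepsilon P_{k-j}$, according to $\mathbb M$. It is linear if $\star=\top$ and conjugate-linear if $\star=*$. For a matrix polynomial $X$ over $R$, set $X^\sharp=\mathbb M[\sigma(X)^\top]$. Then
$$X^{\sharp\sharp}=X,\qquad (XY)^\sharp=Y^\sharp X^\sharp,\qquad P^\sharp=\varepsilon P,$$
and $\sharp$ exchanges left and right dual pairs. When the coefficients of a structured polynomial are substituted, $\sigma$ becomes $\star$. So a template with $L^\sharp=\varepsilon L$ is structured.

**Lemma 2.4.** *Let $m=2d+1$, let $(K,V)$ be a right dual pair of length $d$, and let $M$ have grade $\ell$ and satisfy $V^\sharp MV=P$. Then*
$$L=\begin{bmatrix}\frac12(M+\varepsilon M^\sharp)&\varepsilon K^\sharp\\K&0\end{bmatrix}$$
*is a structured generalized companion $\ell$-ification.*

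*Proof.* We have $L^\sharp=\varepsilon L$ and $V^\sharp(\varepsilon M^\sharp)V=\varepsilon P^\sharp=P$. Apply Theorem 2.3. $\square$

## 3. Sparse affine companion ℓ-ifications

We write
$$\tau:=\left\lceil\frac{k+1}{\ell+1}\right\rceil=m-\left\lfloor\frac{m-1}{\ell+1}\right\rfloor,\qquad \mu=\mu(m,\ell):=2m-2+\tau .$$
For $\ell=1$, $\mu$ is the number in (1.2).

### 3.1. The lower bound

Let $\mathbb K$ be the algebraic closure of $\mathbb C(\lambda)$. A square matrix $X=X_0+\sum_jz_jX_j$, with the $X_j$ over $\mathbb K$, is *flat* if $\det X$ is a nonconstant affine function of $z$. In this context, "constant" means independent of $z$. Let $s(X)$ be the least number of entries of $X$ whose linear parts have the linear part of $\det X$ in their span.

We use three immediate facts.

- **(F1)** If the linear part of some entry is a nonzero multiple of that of $\det X$, then $s(X)=1$.
- **(F2)** Otherwise, we can *kill* any nonconstant entry by restricting $z$ to the affine hyperplane where it vanishes. The restriction $\widetilde X$ is flat, and $s(X)\le s(\widetilde X)+1$.
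- **(F3)** If $\det X$ is a constant multiple of the determinant of a submatrix $X'$, then $s(X)\le s(X')$.

The *bipartite graph* of $X$ has one vertex for each row, one for each column, and an edge for each nonzero entry. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components.

**Lemma 3.1.** *If $X$ is flat and its bipartite graph has cycle rank $r$, then $s(X)\le r+1$.*

*Proof.* We use induction on $r$, and assume that (F1) does not apply. If a nonconstant entry lies on a cycle, killing it lowers the cycle rank, and (F2) gives the claim.

Otherwise, every nonconstant entry is a bridge. A bridge belongs to all perfect matchings or to none, since two perfect matchings differ by a union of cycles. So $\det X$ is a constant times a product of entries. Being affine, it is a constant multiple of one entry, which contradicts our assumption. $\square$

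**Lemma 3.2.** *Let $L$ be an affine companion $\ell$-ification, and let $X$ be obtained by substituting scalar variables $z_j$ for the $P_j$. Then $X$ is flat, its bipartite graph is connected, and $s(X)\ge\tau$.*

*Proof.* By Lemma 2.2, $\det X=c\sum_j\lambda^jz_j$. This polynomial is irreducible in $\mathbb C[\lambda,z]$. A disconnected graph would factor it into two polynomials of degree less than $k$ in $\lambda$, which is impossible.

The linear part of an entry has the form $\sum_{i=0}^\ell\lambda^i\phi_i(z)$, where the $\phi_i$ are linear forms over $\mathbb C$. Take $s(X)$ entries as in the definition. If $z\in\mathbb C^{k+1}$ annihilates their $(\ell+1)s(X)$ forms $\phi_i$, then $\sum_j\lambda^jz_j=0$, so $z=0$. Hence $(\ell+1)s(X)\ge k+1$. $\square$

### 3.2. Minimal bases associated with trees

Consider a tree with root $o$ and $d$ edges. Label the edge joining a vertex $w$ to its parent by a pair $(a_w,b_w)$ of scalar polynomials. We always require the $2d$ labels to have degree $\ell$ and to be pairwise coprime.

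Let $K$ have one column for each vertex and one row for each $w\ne o$. This row contains $a_w$ in the column of the parent of $w$, and $-b_w$ in column $w$. Let $\psi_w$ be the product of the quotients $a/b$ along the path from $o$ to $w$. Set $V_o=\prod_wb_w$ and $V_w=V_o\psi_w$.

**Lemma 3.3.** *$(K,V)$ is a right dual pair, and $\sum_wS_\ell V_w=S_{(d+1)\ell}$.*

*Proof.* Clearly $KV=0$. At most one label vanishes at a given $\lambda_0\in\mathbb C\cup\{\infty\}$. Put $u=w$ if this label is $b_w$, and $u=o$ in all other cases. Then $V_u(\lambda_0)\neq0$. Match each edge with its endpoint farther from $u$. This makes $K(\lambda_0)$, without column $u$, triangular with nonzero diagonal.

Since $K$ is a minimal basis, the kernel of $(c_w)\mapsto\sum c_wV_w$ on $S_\ell^{d+1}$ consists of the constant combinations of its rows. The image therefore has dimension $(d+1)(\ell+1)-d=(d+1)\ell+1$. $\square$

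Write $d=q(\ell+1)+r$ with $0\le r\le\ell$. Let $T_d$ be the tree whose root has $r$ children that are leaves and $q$ further children, called *hubs*, each with $\ell$ leaves as children. The column of a hub contains $\ell+1$ labels. We choose them to be a basis of $S_\ell$, which holds generically.

**Theorem 3.4.** *For all $m$ and $\ell$, the smallest weight of an affine companion $\ell$-ification is*
$$\mu=3m-2-\left\lfloor\frac{m-1}{\ell+1}\right\rfloor .$$

*Proof.* Let $X$ be as in Lemma 3.2, with $N$ nonzero entries. Its bipartite graph has cycle rank $N-2m+1$. Lemmas 3.1 and 3.2 give $\tau\le N-2m+2$, that is, $N\ge\mu$.

For the construction, take the pair $(K,V)$ of $T_{m-1}$. By Lemma 3.3 there is a row $M$ of grade $\ell$, linear in the $P_j$, with $MV=P$. This identity persists if we add to $M$ a row of $K$ multiplied by a linear combination of the $P_j$.

The labels in a hub column span $S_\ell$, and no row of $K$ meets two hubs. So these operations can make $M$ vanish at all $q=\lfloor(m-1)/(\ell+1)\rfloor$ hubs. Theorem 2.3, with $\alpha=0$, gives an affine template of weight at most $2(m-1)+m-q=\mu$. $\square$

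The lower bound used only $n=1$, so it also holds for affine templates that are valid only for scalar polynomials.

**Example 3.5.** For $k=8$ and $\ell=2$, a block-Kronecker quadratification has at least ten nonzero blocks. The following one has $\mu=9$:
$$\begin{bmatrix}0&C_1&C_2&C_3\\ \lambda^2I&-I&0&0\\ I&0&-\lambda^2I&0\\ \lambda I&0&0&-(1+\lambda^2)I\end{bmatrix},$$
where
$$\begin{aligned}C_1&=P_6-P_8+\lambda P_7+\lambda^2P_8,\\ C_2&=P_0+\lambda P_1+\lambda^2(P_2-P_0),\\ C_3&=P_3-P_1+\lambda(P_0-P_2+P_4-P_6+P_8)+\lambda^2(P_5-P_7).\end{aligned}$$
Its last three rows form a dual pair with $V=(\lambda^2+\lambda^4,\ \lambda^4+\lambda^6,\ 1+\lambda^2,\ \lambda^3)^\top$, and its first row multiplied by $V$ is $P$.

### 3.3. Companion ℓ-ifications

The previous construction forms linear combinations of the coefficients. These can be avoided at a cost that does not depend on $k$. Set $\theta=\lambda^\ell+\lambda^{2\ell}+\dots+\lambda^{\ell^2}$.

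**Lemma 3.6.** *There is a right dual pair $\Gamma=(K,V)$ of length $\ell+1$ in which the entries of $V$ are $\theta$ and $\lambda^{t(\ell+1)}$, $0\le t\le\ell$. The matrix $K$ has coefficients in $\{0,\pm1\}$ and at most $(\ell+1)^2$ nonzero entries.*

*Proof.* For $0\le i\le\ell$, write $\lambda^i\theta=\sum_tc_{it}\lambda^{t(\ell+1)}$ with $c_{it}\in S_\ell$. These relations are the rows of $K$. They are linearly independent, and each has at most $\ell+1$ nonzero entries.

For $0\le i<\ell$, exactly one exponent of $\lambda^i\theta$ is congruent to $-1$ modulo $\ell+1$, namely $(i+1)\ell+i$. These exponents are distinct, and none occurs in $\sum_tS_{\ell-1}\lambda^{t(\ell+1)}$. So $V$ has no nonzero left null vector of degree less than $\ell$.

The $\ell+1$ left minimal indices of $V$ add up to $\ell(\ell+1)$ [7], so they all equal $\ell$. Hence the rows of $K$ form a minimal basis. $\square$

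**Theorem 3.7.** *For all $m$ and $\ell$, there is a companion $\ell$-ification of weight at most $\mu+\ell^2-1$.*

*Proof.* Write $m-1=q(\ell+1)+r$ with $0\le r\le\ell$. If $q=0$, the Frobenius-like form of [1] has weight $3m-2=\mu$.

Let $q\ge1$. Use $\Gamma$ as the right pair. On the left, use the bidiagonal Kronecker pair of length $\alpha=m-\ell-2$, for which $U$ has the entries $\lambda^{a\ell}$, $0\le a\le\alpha$ [4, Lemma 3.6]. The products $U_iV_j$ include the monomials with exponents
$$(\ell+1)j\quad(0\le j\le q\ell),\qquad q\ell(\ell+1)+i\ell\quad(1\le i\le r).$$
For the first list, write $j=a'\ell+t$ with $a'\le q-1$ and $0\le t\le\ell$, and take $a=(\ell+1)a'$. For the second, take $t=\ell$ and $a=(q-1)(\ell+1)+i$.

These $\tau$ exponents run from $0$ to $k-\ell$ in steps of at most $\ell+1$. Distributing the $P_j$ among the corresponding positions of $M$ gives $UMV=P$. The weight is at most $2\alpha+(\ell+1)^2+\tau=\mu+\ell^2-1$. $\square$

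## 4. Sparse structured affine companion ℓ-ifications

In this section $m=2d+1$.

### 4.1. Twisted structures

**Theorem 4.1.** *For every twisted structure, the smallest weight of a structured affine companion $\ell$-ification is $\mu=6d+1-\lfloor2d/(\ell+1)\rfloor$.*

*Proof.* The lower bound is Theorem 3.4. For the construction, take the pair $(K,V)$ of $T_d$, with $d=q(\ell+1)+r$, and impose two more conditions:

1. $V_o$ and $V_o^\sharp$ are coprime and have degree $d\ell$.
2. If $2r\ge\ell+1$, the labels $a_w$ of the $r$ leaves adjacent to $o$, together with the $a_w^\sharp$, span $S_\ell$.

Condition 1 can be met because $\sharp$ acts on roots by a nontrivial involution of the Riemann sphere. For condition 2, the map $\sharp$ on $S_\ell$ is either conjugate-linear, or linear with eigenspaces of dimensions $\lceil(\ell+1)/2\rceil$ and $\lfloor(\ell+1)/2\rfloor$. In both cases the $2r$ polynomials $a_w\pm a_w^\sharp$ can be chosen to span. Each requirement holds outside a proper real algebraic set of labels, so all can be met together.

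By Lemma 3.3 and condition 1, the scalar matrices $M$ of grade $\ell$ supported on row $o$ and column $o$ give, as values of $V^\sharp MV$, the whole space
$$V_o^\sharp S_{(d+1)\ell}+V_oS_{(d+1)\ell}=S_k .$$
So there is an $M$ with this support, linear in the $P_j$, such that $V^\sharp MV=P$.

We may add multiples of rows of $K$ to row $o$, and multiples of columns of $K^\sharp$ to column $o$. As in Theorem 3.4, this clears the positions $(o,h)$ and $(h,o)$ for every hub $h$. If $2r\ge\ell+1$, condition 2 then lets us clear $(o,o)$ using only the edges from $o$ to its leaves.

The remaining positions form a symmetric set of size $2d+1-\lfloor2d/(\ell+1)\rfloor=\tau$. Lemma 2.4 gives an affine structured template of weight at most $4d+\tau=\mu$. $\square$

### 4.2. A lower bound for the symmetric structure

Here we use that a template is valid for every $n$. A flat matrix $X$, with $\det X=x_0+\sum_jx_jz_j$, is *free* if
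$$\det\Big(X_0\otimes I_n+\sum_jX_j\otimes Z_j\Big)=\det\Big(x_0I_n+\sum_jx_jZ_j\Big)\tag{4.1}$$
for all $n$ and all $Z_j\in\mathbb K^{n\times n}$. The matrix in Lemma 3.2 is free, by Lemma 2.2.

Killing an entry preserves freeness. If a free matrix is a direct sum, then its summand with nonconstant determinant is free, because the right-hand side of (4.1) is irreducible.

The first step of the next proof is a standard trace argument for linear pencils; compare [9].

**Lemma 4.2.** *Let $X$ be symmetric and free, of any size $m$. There is a vector $v\in\mathbb K^m$ with at most $(m+1)/2$ nonzero coordinates such that the linear part of $v^\top Xv$ is a nonzero multiple of that of $\det X$.*

*Proof.* Translate $z$ so that $x_0\neq0$, and set $N_j=X_0^{-1}X_j$ and $\xi_j=x_j/x_0$. Dividing (4.1) by $x_0^n$ and taking logarithms gives, for every $t\ge1$,
$$\sum_{j_1,\dots,j_t}\big(\operatorname{tr}(N_{j_1}\cdots N_{j_t})-\xi_{j_1}\cdots\xi_{j_t}\big)\operatorname{tr}(Z_{j_1}\cdots Z_{j_t})=0 .$$
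Given a word $j_1\dots j_t$, take $n=t$ and $Z_j=\sum_{i:\,j_i=j}E_{i,i+1}$, with indices modulo $t$. Only the cyclic rotations of this word contribute, so $\operatorname{tr}(N_{j_1}\cdots N_{j_t})=\xi_{j_1}\cdots\xi_{j_t}$.

In characteristic zero, traces determine composition factors. So the $N_j$ act on $\mathbb K^m$ with one-dimensional composition factors. They act by $\xi=(\xi_j)\ne0$ on exactly one factor, and by zero on the others.

The $N_j$ are selfadjoint for the form $u^\top X_0v$. Let $\mathcal W$ be a maximal invariant subspace with $\mathcal W\subseteq\mathcal W^\perp$. The spaces $\mathcal W$ and $\mathbb K^m/\mathcal W^\perp$ are dual, so they have the same composition factors. Hence $\xi$ occurs in $\mathcal W^\perp/\mathcal W$.

By maximality, this quotient has no isotropic invariant line. Splitting off invariant lines one at a time, we obtain an orthonormal basis of common eigenvectors. Let $\phi(v)$ be the coordinate of $v\in\mathcal W^\perp$ along the eigenvector belonging to $\xi$. Then
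$$v^\top X_jv=\xi_j\,\phi(v)^2\qquad(v\in\mathcal W^\perp).$$
The conditions $v\in\mathcal W^\perp$ and $\phi(v)=1$ form a consistent system of $\dim\mathcal W+1\le(m+1)/2$ linear equations. It has a solution with at most that many nonzero coordinates. $\square$

The *graph* of a symmetric matrix has vertices $1,\dots,m$ and an edge for each nonzero off-diagonal pair. We call the nonzero diagonal entries *loops*, and do not count them as edges. Killing an edge removes both of its entries.

**Lemma 4.3.** *Let $X$ be symmetric and free, of any size $m$, with $\kappa$ loops and a graph of cycle rank $\rho$. Then*
$$\text{(a) } s(X)\le\rho+\kappa,\qquad\text{(b) } s(X)\le\rho+\frac{m+1}2 .$$

*Proof.* We use induction on the size plus the number of variables. By (F3), we may assume that the graph is connected.

A forest without loops has determinant zero or, up to sign, a square. So $\rho+\kappa\ge1$, and both bounds hold when (F1) applies. Assume that it does not. If a nonconstant edge lies on a cycle, killing it lowers $\rho$, and both bounds follow by induction. Thus we may assume that every nonconstant edge is a bridge.

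(a) If a loop is nonconstant, kill it and use induction. Otherwise, among the two sides of all nonconstant bridges, choose a vertex set $Y$ of least size. Let $\zeta$ be the entry of its bridge, with endpoints $y\in Y$ and $w\in Y^c$. The principal submatrix $X[Y]$ is constant, and
$$\det X=\det X[Y]\,\det X[Y^c]-\zeta^2\det X[Y\setminus y]\,\det X[Y^c\setminus w].$$
Killing $\zeta$ shows that $\det X[Y]\ne0$.

If $Y$ contains a loop or a cycle, kill $\zeta$ and pass to $X[Y^c]$, for which $\rho+\kappa$ is smaller. If not, $Y$ is a tree without loops and has even size. Then $\det X[Y\setminus y]=0$, and (F3) applies to $X[Y^c]$ without killing anything.

(b) Killing a nonconstant bridge splits $X$ into two summands, one of which has constant determinant. If that summand has size at least two, discarding it lowers the bound by at least one, and induction applies. We may therefore assume that every nonconstant edge has an endpoint $y$ of degree one.

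Suppose the diagonal entry at such a vertex $y$ is nonconstant, and kill it. The determinant becomes $-\zeta^2\det X'$, where $\zeta$ is the entry of the edge and $X'$ omits $y$ and its neighbor. So $\zeta$ has become constant, $X'$ is free of size $m-2$, and induction applies again.

In the remaining case, assign each nonconstant loop to its vertex and each nonconstant edge to its endpoint $y$. This assignment is injective. An entry contributes to $v^\top Xv$ only if $v$ is nonzero at its assigned vertex. Lemma 4.2 now gives $s(X)\le(m+1)/2$. $\square$

### 4.3. Symmetric constructions attaining the bound

For a scalar polynomial $D$, let $\mathcal R(D)=\{f/D:\ f\in S_{\deg D+\ell}\}$. By partial fractions,
$$\mathcal R(D_1D_2)=\mathcal R(D_1)+\mathcal R(D_2)\quad\text{for coprime } D_1,D_2.\tag{4.2}$$
Given a rooted tree, we call a set $\Omega$ of pairs of distinct vertices *sufficient* if
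$$\sum_wS_\ell\,\psi_w^2+\sum_{\{u,w\}\in\Omega}S_\ell\,\psi_u\psi_w=\mathcal R(V_o^2)\tag{4.3}$$
for some choice of labels. This is a rank condition, so it then holds for generic labels. By (4.2), if several trees are joined at their roots, the union of their sufficient sets is sufficient.

**Lemma 4.4.** *Let $h\in\{1,2\}$ and $t=\lceil h(\ell-1)/2\rceil$. Consider the tree formed by a path $o,w_1,\dots,w_h$ and $t$ further leaves adjacent to $o$. The $t$ pairs joining $w_h$ to these leaves form a sufficient set.*

*Proof.* Let $(a_i,b_i)$ be the labels on the path. Write $\psi_0=1$, $\psi_i=\psi_{w_i}$, and $\psi=\psi_h=A/B$, where $A=\prod a_i$ and $B=\prod b_i$. Set
$$\mathcal U=\mathcal R(B^2),\qquad\mathcal U_0=\sum_{i=0}^hS_\ell\psi_i^2 .$$
Looking successively at the poles at the roots of $b_h,\dots,b_1$, we see that this sum is direct and that $\mathcal U=\mathcal U_0+\mathcal R(B)$. In particular, $\dim\mathcal U/\mathcal U_0=h(\ell-1)\le2t$.

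A further leaf, with labels $(a,b)$ and $\varphi=a/b$, contributes $S_\ell\varphi^2+S_\ell\psi\varphi$ to (4.3). This space realizes every principal part with denominator $b^2$. So it is enough to show that the left-hand side of (4.3) contains $\mathcal U$.

Take $b$ monic with simple roots $\beta_1,\dots,\beta_\ell$, and let $c\in S_{\ell-1}$ satisfy $c\psi=a$ at these roots. The contribution of the leaf contains two elements of $\mathcal U$:
$$f_a=b\psi\varphi=a\psi,\qquad g_{a,b}=c\psi\varphi-b\varphi^2 .$$

*Claim 1: the elements $f_a$ span at least $\ell-1$ dimensions modulo $\mathcal U_0$.*

Suppose that $u\psi=\sum_ic_i\psi_i^2$ with $u,c_i\in S_\ell$. Then $a_1\mid c_0$ and $b_h\mid c_h$, so $(c_0,c_h)$ lies in a two-dimensional space. If $c_0=c_h=0$, then $u=0$. This is clear for $h=1$, and for $h=2$ it follows from $a_1b_2\mid u$. Hence $\dim(S_\ell\psi\cap\mathcal U_0)\le2$, which proves the claim.

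*Claim 2: for fixed $a$, the elements $g_{a,b}$, with $b$ in any dense set of allowed labels, span $\mathcal U$ modulo $\mathcal U_0$.*

Let
$$\Delta(\lambda,\beta)=\frac{A(\lambda)B(\beta)-A(\beta)B(\lambda)}{\lambda-\beta}.$$
Expanding $c/b$ and $a/b$ in partial fractions gives
$$g_{a,b}\equiv\sum_{i=1}^\ell\frac{a(\beta_i)}{A(\beta_i)\,b'(\beta_i)}\cdot\frac{a(\lambda)\Delta(\lambda,\beta_i)}{B(\lambda)}\pmod{S_\ell}.$$
Let $\Theta$ be a linear functional on $\mathcal U$ that vanishes on $\mathcal U_0$ and on all these $g_{a,b}$. Put $\pi(\beta)=\Theta\big(a\Delta(\cdot,\beta)/B\big)$, a polynomial of degree less than $h\ell$.

The displayed formula says that the divided differences of order $\ell-1$ of $a\pi/A$ vanish. So $a\pi/A$ is a polynomial. Then $A\mid\pi$, and $\pi=0$.

The Bézout matrix of the coprime polynomials $A$ and $B$ is nonsingular, so the $\Delta(\cdot,\beta)$ span $S_{h\ell-1}$. Therefore $\Theta$ vanishes on $S_\ell+(a/B)S_{h\ell-1}=\mathcal R(B)$. Hence $\Theta=0$, which proves the claim.

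Since $t\le\ell-1$, Claim 1 lets us choose the $t$ labels $a$ so that the $f_a$ are independent modulo $\mathcal U_0$. By Claim 2, we can then choose the $t$ labels $b$ one at a time, each enlarging the span until it equals $\mathcal U$. $\square$

**Theorem 4.5.** *The smallest weight of a symmetric affine companion $\ell$-ification is*
$$\nu=7d+1-2\left\lfloor\frac{2d}{\ell+1}\right\rfloor .$$
*For the skew-symmetric structure, the smallest weight lies between $\mu$ and $\nu$.*

*Proof.* Every scalar polynomial is symmetric. So, for a symmetric template, the matrix $X$ in Lemma 3.2 is symmetric, free and has a connected graph. By Lemmas 3.2 and 4.3, its number of nonzero entries is
$$2(m-1+\rho)+\kappa=4d+(\rho+\kappa)+\rho\ \ge\ 4d+\tau+(\tau-d-1)=\nu .$$

For the construction, write $d=q(\ell+1)+r$ with $0\le r\le\ell$, and join the following trees at their roots:

- $q$ trees from Lemma 4.4 with $h=2$, each having $\ell+1$ edges and $\ell-1$ pairs;
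- if $2r\ge\ell+1$, one tree with $h=1$, having $\lceil(\ell+1)/2\rceil$ edges and one pair fewer than edges;
- single edges, until there are $d$ edges in total.

The endpoints of a single edge form a sufficient pair, since $S_\ell a^2+S_\ell ab+S_\ell b^2=S_{3\ell}$. We obtain a sufficient set $\Omega$ of size $d-\lfloor2d/(\ell+1)\rfloor$.

Multiplying (4.3) by $V_o^2$ gives a matrix $M$, linear in the $P_j$ and supported on the diagonal and on $\Omega$, with $V^\top MV=P$. For either sign $\varepsilon$, Lemma 2.4 yields a structured template of weight at most $4d+(d+1)+2|\Omega|=\nu$. The skew-symmetric lower bound is Theorem 3.4. $\square$

For instance, take $k=10$ and $\ell=2$. The sparsest symmetric, Hermitian and palindromic quadratifications in [3] have $15$, $15$ and $13$ nonzero blocks. The affine minima are $13$, $12$ and $12$.

## 5. The affine bound fails for generalized companion ℓ-ifications

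In the previous constructions, a nonzero entry of $M$ accounts for at most $\ell+1$ coefficients of $P$. We now store further coefficients in the entries of the minimal bases, which are nonzero in any case. A single entry of $M$ will recover many of them through a product.

We call $f\in R[\lambda]$ *comonic* if $f(0)=1$. The next lemma follows the usual order-by-order factorization of a power series, but uses only linear factors.

**Lemma 5.1.** *Let $g\ge1$. Every comonic element of $R[\lambda]$ is congruent modulo $\lambda^{g+1}$ to a product of $g^2$ factors of the form $1+c\lambda$, with $c\in R$.*

*Proof.* For $z\in R$, set $\Phi_1(z)=1-z\lambda$ and
$$\Phi_t(z)=\prod_{\omega^{2t-1}=1}\big(1-(\omega^2+\omega z)\lambda\big)\qquad(t\ge2).$$
The factors of $\Phi_t(z)$ commute. For $t\ge2$ and $1\le j\le t$,
$$\sum_\omega(\omega^2+\omega z)^j=\sum_{i=0}^j\binom ji z^i\sum_\omega\omega^{2j-i}.$$
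Here $2j-i$ is a multiple of $2t-1$ only when $j=t$ and $i=1$. Taking logarithms, we get
$$\Phi_t(z)\equiv1-(2t-1)z\lambda^t\pmod{\lambda^{t+1}} .$$
So, in $\Phi_1(z_1)\cdots\Phi_g(z_g)$, the element $z_t$ adjusts the coefficient of $\lambda^t$ without changing the earlier ones. The number of factors is $\sum_{t=1}^g(2t-1)=g^2$. $\square$

### 5.1. Chains

A *right chain* is a right dual pair $(K,V)$, with $V=(V_0,\dots,V_\beta)^\top$, such that $V_0=\lambda^{\beta\ell}$ and $V_\beta$ is comonic. We need two examples.

- For a comonic $f$ of grade $\ell$, the chain $E(f)$ has $K=[\,f,\ -\lambda^\ell\,]$ and $V=(\lambda^\ell,f)^\top$.
- For $\ell>1$, the pair $\Gamma$ of Lemma 3.6 is a chain of length $\gamma=\ell+1$, once its entries are ordered with $\lambda^{\ell(\ell+1)}$ first and $1$ last. For $\ell=1$, we let $\Gamma$ denote instead the trivial chain $V=(1)$, of length $\gamma=0$.

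For every $\ell$, the matrix of $\Gamma$ has at most $2\gamma+\ell^2-1$ nonzero entries.

To *concatenate* chains $(K,V)$ and $(K',V')$ of lengths $\beta$ and $\beta'$, stack $K$ and $K'$ so that they share one column, the last of $K$ and the first of $K'$. The new vector is
$$\big(\lambda^{\beta'\ell}V_0,\ \dots,\ \lambda^{\beta'\ell}V_\beta,\ V_1'V_\beta,\ \dots,\ V'_{\beta'}V_\beta\big)^\top .$$

**Lemma 5.2.** *The concatenation of two right chains is a right chain.*

*Proof.* The new matrix annihilates the new vector. The first entry of this vector is $\lambda^{(\beta+\beta')\ell}$ and the last is comonic, so it has full rank everywhere. For the matrix, delete the first column when $\lambda_0\neq0$, including $\lambda_0=\infty$, and the last column when $\lambda_0=0$. By (2.1), what remains is block triangular with invertible diagonal blocks. $\square$

*Left chains* are the mirror images of right chains, obtained by transposing and reversing all products in $R$.

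A *representation* of $Q\in R[\lambda]$, of grade $m\ell$, consists of a left chain $(U,H)$ and a right chain $(K,V)$ whose lengths add up to $m-1$, together with a matrix $M$ of grade $\ell$ such that $UMV=Q$. Its weight is that of (2.2).

We say that the position $(i,j)$ has *order* $a+a'$ if $U_i=\lambda^aF$ and $V_j=\lambda^{a'}G$ with $F$ and $G$ comonic. Removing the lowest remaining coefficient, one at a time, gives the following rule.

**(C)** Suppose that the intervals $[a,a+\ell]$, where $a$ runs over the orders of a set of positions, cover the integers from $a_0$ to $m\ell$. Then every polynomial of grade $m\ell$ divisible by $\lambda^{a_0}$ equals $UMV$ for some $M$ supported on these positions.

### 5.2. The recursive construction

Fix $g\ge1$, and set $e=g^2$ and $b=e+\gamma$. For $m\ge b$, let $\mathcal P(m,N)$ be the following statement.

> For every $Q\in R[\lambda]$ of grade $m\ell$ and all comonic $f_1,\dots,f_{e-1}$ of grade $\ell$, there is a representation of $Q$ of weight at most $N$ whose left chain begins with $\Gamma,E(f_1),\dots,E(f_{e-1})$.

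By mirror symmetry, $\mathcal P(m,N)$ also allows us to prescribe the beginning of the right chain instead.

**Proposition 5.3.** *Let $m\ge b$.*

(a) *$\mathcal P(m,m^2)$ holds. If $\ell=1$, then $\mathcal P(m,\,2m-1+\lfloor m/2\rfloor)$ holds.*

(b) *$\mathcal P(m,N)$ implies $\mathcal P(m+b,N+\delta)$, where*
$$\delta=2b+\ell^2+\left\lceil\frac{b\ell-g}{\ell+1}\right\rceil .$$

*Proof.* (a) Extend the prescribed left chain to length $m-1$ with copies of $E(1)$, and take the trivial right chain. The available orders run from $0$ to $(m-1)\ell$ in steps of at most $\ell+1$, so (C) applies. For $\ell=1$, all orders $0,\dots,m-1$ occur and $\lfloor m/2\rfloor+1$ of them suffice.

(b) Let $Q$ have grade $(m+b)\ell$, let $f_1,\dots,f_{e-1}$ be given, and set $F=f_1\cdots f_{e-1}$.

*Step 1: splitting $Q$.* Since $F$ is invertible as a power series, we can write
$$F^{-1}Q\equiv Q'+\lambda^{m\ell}G\pmod{\lambda^{m\ell+g+1}},$$
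with $Q'$ of grade $m\ell$ and $G$ comonic. Explicitly, $Q'$ is the truncation of $F^{-1}Q$ at degree $m\ell$, minus $\lambda^{m\ell}$.

By Lemma 5.1, there are comonic $h_1,\dots,h_e$ of degree at most one such that
$$T:=h_eh_{e-1}\cdots h_1\equiv FG\pmod{\lambda^{g+1}} .$$
Therefore
$$Q-FQ'-\lambda^{m\ell}T\equiv0\pmod{\lambda^{m\ell+g+1}} .\tag{5.1}$$

*Step 2: the term $FQ'$.* By $\mathcal P(m,N)$, represent $Q'$ with a right chain that begins with $\Gamma,E(h_1),\dots,E(h_{e-1})$. Let $\alpha$ and $\beta$ be the lengths of its left and right chains.

Place $\Gamma,E(f_1),\dots,E(f_{e-1}),E(1)$ in front of the left chain, and add $b$ zero rows at the top of $M$. This adds at most $2b+\ell^2-1$ nonzero entries. The old entries of $U$ are multiplied on the left by $F$, so we now have a representation of $FQ'$.

*Step 3: the term $\lambda^{m\ell}T$.* We have
$$U_0=\lambda^{(\alpha+b)\ell},\qquad V_{b-1}=\lambda^{(\beta-b+1)\ell}\,h_{e-1}\cdots h_1 .$$
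Since $\alpha+\beta+1=m$, placing $h_e$ in position $(0,b-1)$ of $M$ adds exactly $\lambda^{m\ell}T$. This costs one entry.

*Step 4: the remainder.* By (5.1) and (C), it suffices to find positions with orders
$$(m+b-1)\ell-(\ell+1)j,\qquad 0\le j<\left\lceil\frac{b\ell-g}{\ell+1}\right\rceil .$$
In this range, $(\ell+1)j<b\ell$. For $\ell=1$, use the position $(2j,0)$.

For $\ell>1$, write $j=a\ell+t$ with $0\le t<\ell$. Then $a\gamma<b$, and $U_{a\gamma}$ is $\lambda^{(\alpha+b-a\gamma)\ell}$ times a comonic polynomial. The initial copy of $\Gamma$ in the right chain provides an entry $\lambda^{\beta\ell-t(\ell+1)}$ of $V$. This row and this column give the required order.

Adding the costs of Steps 2–4 gives $\delta$. $\square$

**Theorem 5.4.** *For every $\ell\ge1$ there are constants $c_\ell>0$ and $C_\ell$ such that, for every $m$, there is a generalized companion $\ell$-ification over $\mathbb C$ of weight at most*
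$$\mu(m,\ell)-c_\ell\,m+C_\ell .$$
*One can take $c_1=1/16$, so there are generalized companion pencils of weight at most $39k/16+O(1)$. For $k=18$ there is one of weight at most $43$, whereas $2k-1+\lfloor k/2\rfloor=44$.*

*Proof.* For $m<b$, use Theorem 3.4. For $m\ge b$, start from Proposition 5.3(a) at the integer in $[b,2b)$ congruent to $m$ modulo $b$, and iterate part (b). Taking $Q=P$ and applying Theorem 2.3, we obtain a template of weight at most $(\delta/b)m+O(1)$. On the other hand,
$$\mu(m,\ell)=\Big(3-\frac1{\ell+1}\Big)m+O(1).$$
The choice $g=(\ell+1)(\ell^2+2)$ gives $\delta\le\big(3-\frac1{\ell+1}\big)b-1$, so $c_\ell=1/b$ works.

For $\ell=1$ we have $b=g^2$ and $\delta=2g^2+1+(g^2-g)/2$. With $g=4$, this gives $b=16$ and $\delta=39$. With $g=3$, it gives $b=9$ and $\delta=22$, so $\mathcal P(9,21)$ implies $\mathcal P(18,43)$. $\square$

The pencil for $k=18$ is consistent with [2, Th. 52]. Eight of the $34$ nonzero entries in its minimal bases are the factors $h_1,\dots,h_8$, which depend on the coefficients. So the hypothesis of that theorem is not satisfied.

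### 5.3. Structured versions

**Theorem 5.5.** *For odd $m$ and every twisted structure, there is a structured generalized companion $\ell$-ification over $\mathbb C$ of weight at most $\mu(m,\ell)-c_\ell m+C_\ell'$. Here $c_\ell$ is as in Theorem 5.4, and $C'_\ell$ depends only on $\ell$.*

*Proof.* Let $m=2d+1$. By Theorem 4.1, we may assume that $d+1\ge b$. Since the structure is twisted, $S_1$ has a basis $x,y$ with $y^\sharp=x$.

Write $P=\sum_i\widetilde P_i\,x^{k-i}y^i$, so that $\sigma(\widetilde P_i)=\varepsilon\widetilde P_{k-i}$. Take the terms with $i<k/2$, together with half of the middle term if $k$ is even. Their sum has the form $x^{d\ell}Q$, with $Q$ of grade $(d+1)\ell$, and
$$P=x^{d\ell}Q+\varepsilon\,y^{d\ell}Q^\sharp .$$

Apply the construction of Theorem 5.4 to $Q$ in the variable $y/x$, clearing denominators according to the grades. We obtain $UMV=Q$, with dual pairs $(U,H)$ and $(K,V)$ of lengths $\alpha$ and $\beta$, where $\alpha+\beta=d$. Here $U_0=y^{\alpha\ell}$ and $V_0=y^{\beta\ell}$, while $U_\alpha$ and $V_\beta$ are invertible at the root of $y$.

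Stack $K$ and $H^\sharp$ so that they share only their first columns, and call the result $\widehat K$. It annihilates the vector $\widehat V$ with entries $x^{\alpha\ell}V_j$ and $y^{\beta\ell}U_i^\sharp$. The shared entry is $x^{\alpha\ell}y^{\beta\ell}$.

At each point, one entry of $\widehat V$ is invertible:

- the shared entry, where $xy\ne0$;
- $x^{\alpha\ell}V_\beta$, at the root of $y$;
- $y^{\beta\ell}U_\alpha^\sharp$, at the root of $x$.

By (2.1), deleting the corresponding column of $\widehat K$ leaves a block triangular matrix with invertible diagonal blocks. So $(\widehat K,\widehat V)$ is a dual pair of length $d$.

Let $\widehat M$ contain $M_{ij}$ in the row corresponding to $U_i^\sharp$ and the column corresponding to $V_j$. Then $\widehat V^\sharp\widehat M\widehat V=x^{d\ell}Q$, and hence
$$\widehat V^\sharp\big(\widehat M+\varepsilon\widehat M^\sharp\big)\widehat V=P .$$
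Lemma 2.4 gives a structured template whose weight is at most twice that of the representation of $Q$. This is at most $2(\delta/b)(d+1)+O(1)=(\delta/b)m+O(1)$. $\square$

## 6. Conclusions

We have determined the smallest number of nonzero blocks in an affine companion $\ell$-ification over $\mathbb C$. When $k/\ell$ is odd, we have done the same for eleven of the twelve classical structures, and for all twelve if $\ell=1$. We have also shown that nonlinear blocks give sparser templates for every $\ell$ and all large $k/\ell$, in contrast with the theorem of Ma and Zhan for companion matrices. The nonlinear blocks have high degree in the coefficients, and we make no claim about the numerical stability of any of these constructions.

Three questions remain open.

1. What is the smallest weight of a generalized companion $\ell$-ification? Theorem 5.4 gives only an upper bound, and we do not claim that $39/16$ is optimal.
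2. Can (1.2) fail for templates with real constants? Lemma 5.1 has no real analogue for $g\ge2$.
3. Is $\nu$ also the affine minimum for the skew-symmetric structure when $\ell>1$? The proof of Lemma 4.3 does not apply, because the two entries of an off-diagonal pair need not vanish together.
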